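\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\err}{\mathrm{Err}}
\newcommand{\CV}{\mathrm{CV}}
\newcommand{\G}{\mathsf G_n}
\newcommand{\V}{\mathsf V_n}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\esssup}{ess\,sup}

\title{What does cross-validation estimate when the fit is regularized?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bates, Hastie and Tibshirani proved that, for least squares in the Gaussian linear model, cross-validation is closer to the average prediction error than to the error of the fitted model, and is asymptotically uncorrelated with the latter. They asked what happens under regularization. We answer this question for leave-one-out cross-validation with a convex penalty and $p/n\to\gamma$, under a regularity condition that we verify for ridge regression, the lasso and other examples. When $\gamma<1$, their first conclusion extends to every optimally tuned regular penalty, through a sharp inequality in which least squares is an equality case. It fails for some tuned penalty at every $\gamma>1$, and for untuned ridge regression at every $\gamma$. Their second conclusion does not extend. We compute the limiting correlation, which is negative for tuned isotropic ridge regression and positive for the tuned lasso with strong signals.
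\end{abstract}

\section{Introduction}

A cross-validation (CV) score can be read as an estimate of $\err_{XY}$, the prediction error of the model that was actually fit, or of its mean $\err$ over training sets. Bates, Hastie and Tibshirani (2024), henceforth BHT, showed that for ordinary least squares (OLS) the second reading is the more accurate one. Their argument uses the independence of the OLS coefficients and residuals, which a penalty destroys, and they left the effect of regularization as an open question. Since CV is most often applied to regularized fits, this is an important case. We show that the answer depends on whether the penalty is well tuned and on whether $n$ exceeds $p$.

\subsection{A first example}
\label{sec:example}

Take independent standard Gaussian features, noise variance $\sigma^2$ and $p/n\to1/2$. Our results give the following limits for leave-one-out CV. The last column is its mean squared error (MSE) for $\err_{XY}$ divided by its MSE for $\err$.
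\begin{center}
\begin{tabular}{llcc}
Fit & Signal & $\cor(\CV,\err_{XY})$ & MSE ratio\\ \hline
OLS & any $\theta$ & $0$ & $3/2$\\
Ridge, $\lambda=3/4$ & $\|\theta\|^2=2\sigma^2/3$ & $\approx-0.12$ & $7/6$\\
Ridge, $\lambda=3/4$ & $\theta=0$ & $\approx0.25$ & $441/466$
\end{tabular}
\end{center}
In the second row the penalty level is optimal. CV remains closer to $\err$, and it even tends to be small when the fitted model is worse than usual. In the third row the same algorithm is not optimally tuned, and CV is closer to $\err_{XY}$.

\subsection{Related work}

Theorem 1 of BHT states that, for OLS, every linearly invariant error estimate is independent of $\err_{XY}$ given the features. For Gaussian features and $p/n\to\gamma<1$, their Corollaries 2 and 3 deduce that the correlation with $\err_{XY}$ vanishes and that the MSE for $\err_{XY}$ exceeds the MSE for $\err$ by $\Omega(1/n)$.

Other high-dimensional work concerns mainly the difference $\CV-\err_{XY}$. Rahnama Rad et al.\ (2020) and Patil et al.\ (2021) prove consistency, and Zou et al.\ (2026) bound the bias and variance for smooth, strongly convex problems. Closest to our work, Pintelas (2027) finds the exact limiting variance of CV around the risk of the fold models, for ridge regression and for M-estimators. For ridge regression, the factor $(1+j)/(1-j)$ in Theorem~\ref{thm:cov} is already in that paper. Park and Lee (2026) treat unpenalized logistic regression. The variance of this difference does not determine which target is closer; one also needs its covariance with $\err_{XY}$ and the variance of $\err_{XY}$. We know of no earlier comparison of the two targets for penalized regression in the proportional regime.

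Several of our tools are borrowed. The equations \eqref{eq:fp} are the usual mean-field equations (Bayati and Montanari, 2012; Thrampoulidis et al., 2018; Celentano et al., 2023). We compute the density of an estimator by a Kac--Rice argument, in the spirit of Skovgaard (1990) and Asgari et al.\ (2025). Our leave-one-out expansion follows ideas of El Karoui et al.\ (2013) and Bellec (2025), and the identity for the covariance of two held-out losses is due to Kumar et al.\ (2013).

\subsection{Our contribution}

Our main result, Theorem~\ref{thm:main}, extends the MSE comparison of BHT for leave-one-out CV from OLS to all tuned regular convex penalties, with an optimal constant. It rests on a formula for the limiting covariance of CV and $\err_{XY}$ (Theorem~\ref{thm:cov}), which also decides the comparison for untuned penalties. We show that neither tuning nor the restriction on $p/n$ can be dropped (Proposition~\ref{prop:sharp}), and that even under tuning the correlation can have either sign (Corollary~\ref{cor:sign}).

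\section{Setting and notation}

We observe $y_i=x_i^\top\theta+\epsilon_i$ for $i=1,\dots,n$, where $x_i\sim\mathcal N(0,\Sigma)$ and $\epsilon_i\sim\mathcal N(0,\sigma^2)$ are all independent. The matrix $\Sigma$ is invertible and $\sigma>0$ is fixed. The fit is
\[
\hat\theta=\argmin_{\beta\in\R^p}\Big\{\frac1{2n}\sum_{i=1}^n(y_i-x_i^\top\beta)^2+\lambda\rho(\beta)\Big\},
\]
where $\rho$ is closed, proper and convex. The quantities $\theta,\Sigma,\rho$ and $\lambda>0$ are deterministic and may vary with $n$. Put
\[
\hat h=\Sigma^{1/2}(\hat\theta-\theta),\qquad g(h)=\lambda\rho(\theta+\Sigma^{-1/2}h),\qquad
\err_{XY}=\sigma^2+\|\hat h\|^2,\qquad \err=\E\,\err_{XY}.
\]
Let $\hat\theta_{(i)}$ be the fit obtained by deleting the $i$th summand from the objective. Set $e_i=y_i-x_i^\top\hat\theta_{(i)}$ and $\CV=n^{-1}\sum_ie_i^2$. We compare the two targets through
\[
\G=\frac{n}{\err^2}\Big\{\E(\CV-\err_{XY})^2-\E(\CV-\err)^2\Big\},\qquad
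\V=\frac{n\var(\err_{XY})}{\err^2}.
\]
Thus $\G>0$ means that CV is closer to $\err$. The term in braces equals $\var(\err_{XY})-2\cov(\CV,\err_{XY})$. The following assumption is in force throughout.

\begin{assumption}
\label{ass}
We have $p/n\to\gamma\in(0,\infty)$. The function $g-\mu\|\cdot\|^2/2$ is convex for a fixed $\mu\ge0$, with $\mu>0$ if $\gamma\ge1$. There are $h_0$ and $w_0\in\partial g(h_0)$ with $\|h_0\|+\|w_0\|=O(1)$.
\end{assumption}

In particular, no strong convexity is needed in the regime $\gamma<1$ of BHT. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The letters $c,C$ denote positive constants independent of $n$.

\section{Which error is cross-validation closer to?}

\subsection{Regular penalties}

Our formulas are expressed through a Gaussian sequence model. For $b,\tau>0$, let
\[
\eta(z)=\argmin_h\Big\{\frac b2\|h-z\|^2+g(h)\Big\},\qquad z\sim\mathcal N(0,\tau^2I_p/n),
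\]
and write $h=\eta(z)$, $k=z-h$ and $J=J(z)=\nabla\eta(z)$. The Jacobian exists almost everywhere, is symmetric, and satisfies $0\preceq J\preceq b(b+\mu)^{-1}I$. We choose $(b,\tau)$ so that
\begin{equation}
\tau^2=\sigma^2+\E\|h\|^2,\qquad b=1-n^{-1}\E\tr J.
\label{eq:fp}
\end{equation}

\begin{lemma}
\label{lem:fp}
For large $n$, \eqref{eq:fp} has a solution. Every solution satisfies $b\ge c$, $\tau\le C$ and $\|\eta(0)\|\le C$.
\end{lemma}

Fix one solution for each $n$. We ask that $J$ change little when $z$ moves by a distance of order $n^{-1/2}$, a vanishing fraction of its length.

\begin{definition}[Regular penalty]
The penalty is \emph{regular} if, for every fixed $L$, in probability,
\[
\esssup_{\|z'-z\|\le L/\sqrt n}\Big\{n^{-1/2}\|J(z')-J\|_F+\|(J(z')-J)h\|+\|(J(z')-J)z\|\Big\}\to0.
\]
\end{definition}

\begin{proposition}
\label{prop:reg}
The penalty is regular in each of the following cases.
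\begin{enumerate}
\item[(a)] The function $g$ is twice differentiable, and $\nabla^2g$ is $o(\sqrt n)$-Lipschitz in operator norm.
\item[(b)] The penalty is separable, $\lambda\rho(\beta)=\sum_l\rho_l(\beta_l)$, and has a subgradient $w$ at $\theta$ with $\|w\|_4=O(n^{-1/4})$. The proximal maps of the $\rho_l$ have derivatives of total variation at most $C$. Finally, $\Sigma\succeq cI$ and $|\Sigma_{lm}|\le Ce^{-c|l-m|}$.
\end{enumerate}
\end{proposition}

Case (a) includes OLS and quadratic penalties, with arbitrary $\Sigma$. Case (b) allows autoregressive designs. It includes the lasso with $\lambda=O(n^{-1/2})$ and arbitrary $\theta$, interval or sign constraints that $\theta$ satisfies, and the elastic net under the stated bound on $w$.

\subsection{The covariance with the error of the fitted model}

Define
\[
S=\frac{\E\,h^\top Jh}{\tau^2},\qquad N=\frac{\E\,h^\top Jk}{\tau^2},\qquad
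R=\frac{\E\,k^\top Jk}{\tau^2},\qquad j=\frac{\E\tr J^2}{n},
\]
\[
\Delta=(1-S)(b+R)+N^2,\qquad \ell=\frac{b+R-N}{\Delta}-1,\qquad \kappa=-\frac{2N}\Delta,
\]
\[
v=\frac n{\tau^4}\var\big\{(1+\ell)\|h\|^2+\kappa\,h^\top k\big\}+\frac{\kappa^2\sigma^2}{\tau^2}-2\ell^2.
\]
We have $S\le1-\sigma^2/\tau^2$ and $j\le1-b$. Hence $\Delta$ and $1-j$ are bounded away from zero, and all these quantities are bounded; for $v$, use the Gaussian Poincar\'e inequality.

\begin{theorem}
\label{thm:cov}
For a regular penalty, $\err=\tau^2+O(n^{-1/2})$, $\E\,\CV=\err+o(n^{-1/2})$, and
\begin{align*}
n\tau^{-4}\var(\err_{XY})&=v+o(1),\\
n\tau^{-4}\cov(\CV,\err_{XY})&=v-2\ell+o(1),\\
n\tau^{-4}\var(\CV)&=v-4\ell+2(1+j)/(1-j)+o(1).
\end{align*}
Consequently $\G=4\ell-v+o(1)$. Moreover, $\lambda\,\partial\err/\partial\lambda=\tau^2b\kappa+o(1)$.
\end{theorem}

For OLS we have $J=I$ and $k=0$, so that in the limit $\ell=\gamma/(1-\gamma)$ and $v=2\ell$. This recovers both conclusions of BHT for leave-one-out CV, with $\G\to2\gamma/(1-\gamma)$.

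\subsection{Tuned penalties}

\begin{definition}[Tuned penalty]
The penalty is \emph{tuned} if $\lambda\,\partial\err/\partial\lambda\to0$.
\end{definition}

This holds whenever $\lambda$ is a local minimizer of $\err$. It holds automatically for OLS and for least squares under a convex constraint, where $\err$ does not depend on $\lambda$.

\begin{theorem}
\label{thm:main}
For every tuned regular penalty,
\begin{equation}
\G\ \ge\ \frac{1-\gamma}{8\gamma}\,(\G+\V)^2-o(1),\qquad\text{and}\qquad
\G+\V=\frac{4S}{1-S}+o(1).
\label{eq:main}
\end{equation}
OLS attains equality. In particular, if $\gamma<1$ and either $\liminf\V>0$ or $\liminf S>0$, then
\[
\E(\CV-\err_{XY})^2-\E(\CV-\err)^2=\Theta(1/n),
\]
and this difference is positive for large $n$.
\end{theorem}

The last condition only excludes cases where the two targets coincide at scale $n^{-1/2}$. Given Theorem~\ref{thm:cov}, the proof is short, so we present it here and defer the other proofs to the appendices. It uses a Hermite refinement of the Poincar\'e inequality, of the kind studied by Houdr\'e and Kagan (1995).

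\begin{proof}
By the last claim of Theorem~\ref{thm:cov}, tuning is equivalent to $N\to0$. Put $F=\sqrt n\|h\|^2/\tau^2$. Up to $o(1)$ terms,
\begin{equation}
\ell=\frac S{1-S},\qquad v=\frac{\var F-2S^2}{(1-S)^2},\qquad
\G=\frac{4S-2S^2-\var F}{(1-S)^2}.
\label{eq:tuned}
\end{equation}
View $F$ as a function of the standard Gaussian vector $\zeta=\sqrt nz/\tau$, and let $F_r$ be its Hermite component of degree $r$. Since $\nabla F=2Jh/\tau$ and $J^2\preceq J$,
\[
\var F+\E F_2^2\le\sum_{r\ge1}r\,\E F_r^2=\E\|\nabla F\|^2\le4S.
\]
The polynomial $\|\zeta\|^2-p$ has pure degree two and variance $2p$. By Stein's lemma its covariance with $F$ is $\E\,\zeta^\top\nabla F=2\sqrt n(S+N)$. Therefore $\E F_2^2\ge2(n/p)(S+N)^2$, and
\[
\var F\le4S-2S^2/\gamma+o(1).
\]
Now \eqref{eq:tuned} gives $\G\ge2(\gamma^{-1}-1)\ell^2-o(1)$. Since $\G+\V=4\ell+o(1)$, this is \eqref{eq:main}. For OLS, both $\G$ and $\V$ tend to $2\gamma/(1-\gamma)$, which gives equality. If $\gamma<1$, then $\G\ge-o(1)$, so either stated condition keeps $\G+\V$ away from zero. A second use of \eqref{eq:main} gives $\liminf\G>0$.
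\end{proof}

\subsection{When the conclusion reverses}

The boundary $p=n$ is forced on BHT because OLS is not defined beyond it. The same boundary is sharp for strongly convex penalties, although these fits exist on both sides of it.

\begin{proposition}
\label{prop:sharp}
Let $\Sigma=I$ and $\theta=0$.
\begin{enumerate}
\item[(a)] For every $\gamma>1$ there is a tuned, regular, strongly convex penalty with $\limsup\G<0$.
\item[(b)] For every $\gamma>0$, ridge regression with $\rho(\beta)=\|\beta\|^2/2$ and fixed $\lambda\ge1$ has $\limsup\G<0$.
\end{enumerate}
\end{proposition}

\subsection{Ridge regression and the lasso}

Tuning does not make CV uncorrelated with $\err_{XY}$.

\begin{corollary}
\label{cor:sign}
Let $\Sigma=I$. In both cases below the penalty is tuned, and
\[
\cor(\CV,\err_{XY})\to\frac{x_*}{\sqrt{\{x_*+2S_*(1-S_*)\}\{x_*+2(1-S_*)\}}}.
\]
\begin{enumerate}
\item[(a)] \emph{Ridge.} Let $\rho(\beta)=\|\beta\|^2/2$, let $\|\theta\|>0$ be fixed, and take $\lambda=\gamma\sigma^2/\|\theta\|^2$. If $a\in(0,1)$ solves $\lambda a=(1-a)(1-a\gamma)$, then $S_*=a^2\gamma$ and
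\[
x_*=-2S_*(1-a)^2<0.
\]
\item[(b)] \emph{Lasso.} Let $\rho(\beta)=\|\beta\|_1$ and $\gamma<1$. Suppose that a limiting fraction $s\in(0,1)$ of the $\theta_l$ are nonzero, and that $\sqrt n\min_{\theta_l\ne0}|\theta_l|\to\infty$. For a standard normal $Z$, put $m_0=\Pr(|Z|>t)$ and $m_r=\E(|Z|-t)_+^r$, where $t>0$ solves $(1-s)m_1=st$. Set $S_*=\gamma\{s+(1-s)m_0\}$ and take $\lambda=\sigma t\sqrt{(1-S_*)/n}$. Then
\[
x_*=\gamma(1-s)\,m_2\,(1+t^2-m_2)>0.
\]
\end{enumerate}
\end{corollary}

The correlation need not be weak. In (a), letting $\gamma\to\infty$ with $a\gamma=d\in(0,1)$ gives the limit $-\sqrt{d/(2-d)}$, which can be arbitrarily close to $-1$.

\section{Discussion}

The two conclusions of BHT have different scopes. Zero correlation requires the balance $v=2\ell$, which holds for OLS but fails for the most common penalties. The preference for the average error holds for every tuned regular penalty when $\gamma<1$.

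Our results are broader than those of BHT in the fitting method but narrower in the error estimate: we do not treat a fixed number of folds or the bootstrap. We also assume Gaussian data and a deterministic penalty level, and we cover the lasso with $\gamma\ge1$ only after adding a ridge term. It remains open whether Theorem~\ref{thm:main} survives when $\lambda$ is chosen from the same data.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Asgari, K., Montanari, A. and Saeed, B. (2025). Local minima of the empirical risk in high dimension: general theorems and convex examples. arXiv preprint.

Bates, S., Hastie, T. and Tibshirani, R. (2024). Cross-validation: what does it estimate and how well does it do it? \emph{J. Amer. Statist. Assoc.} 119, 1434--1445. arXiv:2104.00673.

Bayati, M. and Montanari, A. (2012). The LASSO risk for Gaussian matrices. \emph{IEEE Trans. Inform. Theory} 58.

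Bellec, P. C. (2025). Simultaneous analysis of approximate leave-one-out cross-validation and mean-field inference. arXiv preprint.

Bellec, P. C. and Zhang, C.-H. (2021). Second-order Stein: SURE for SURE and other applications in high-dimensional inference. \emph{Ann. Statist.} 49.

Celentano, M., Montanari, A. and Wei, Y. (2023). The Lasso with general Gaussian designs with applications to hypothesis testing. \emph{Ann. Statist.} 51.

Chatterjee, S. (2009). Fluctuations of eigenvalues and second order Poincar\'e inequalities. \emph{Probab. Theory Related Fields} 143.

El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci.} 110.

Houdr\'e, C. and Kagan, A. (1995). Variance inequalities for functions of Gaussian variables. \emph{J. Theoret. Probab.} 8.

Kumar, R., Lokshtanov, D., Vassilvitskii, S. and Vattani, A. (2013). Near-optimal bounds for cross-validation via loss stability. \emph{ICML}.

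Park, S. and Lee, E. R. (2026). Single-fit inference for the realized prediction error of a logistic model with many predictors. arXiv:2611.25395.

Patil, P., Wei, Y., Rinaldo, A. and Tibshirani, R. J. (2021). Uniform consistency of cross-validation estimators for high-dimensional ridge regression. \emph{AISTATS}.

Pintelas, E. (2027). The variance of cross-validation in the proportional regime: exact laws and critical learners. arXiv:2612.41595.

Rahnama Rad, K., Zhou, W. and Maleki, A. (2020). Error bounds in estimating the out-of-sample prediction error using leave-one-out cross validation in high-dimensions. arXiv:2003.01770.

Rubio, F. and Mestre, X. (2011). Spectral convergence for a general class of random matrices. \emph{Statist. Probab. Lett.} 81.

Skovgaard, I. M. (1990). On the density of minimum contrast estimators. \emph{Ann. Statist.} 18.

Thrampoulidis, C., Abbasi, E. and Hassibi, B. (2018). Precise error analysis of regularized M-estimators in high dimensions. \emph{IEEE Trans. Inform. Theory} 64.

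Zou, H., Rahnama Rad, K. and Maleki, A. (2026). A stability theory of cross-validation: bias and variance in high dimensions. arXiv:2612.22189.
\par}

\appendix
\section{Proof of the covariance formula}

We compare the fit with the sequence model through an explicit likelihood ratio. This gives $\var(\err_{XY})$ and the response of the fit to small changes in the data. Stein's lemma then converts that response into a covariance with CV.

\subsection{Preliminaries}

\begin{proof}[Proof of Lemma~\ref{lem:fp}]
For arbitrary $(b,\tau)$ let $d=n^{-1}\E\tr J=\tau^{-2}\E z^\top h$, a continuous function. Since $d\le(p/n)b/(b+\mu)$, there is $b_0>0$ such that $b+d-1<0$ for $b\le b_0$. At $b=1$ this expression is nonnegative. For $b\in[b_0,1]$, the identity $h_0=\eta(h_0+w_0/b)$ gives $\|\eta(0)\|\le C$. Firm nonexpansiveness gives $\E\|h-\eta(0)\|^2\le\tau^2d$. Hence $\tau^2(b+d)-\sigma^2-\E\|h\|^2$ is positive for all $\tau$ above a constant, and it is negative for small $\tau$. By the Poincar\'e--Miranda theorem the two expressions have a common zero. Their common zeros are exactly the solutions of \eqref{eq:fp}, so the bounds follow as well.
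\end{proof}

In the rest of this appendix we whiten the features, and divide $h,z,\epsilon,\sigma$ by $\tau$ and $g$ by $\tau^2$. Thus $\Sigma=I$, $\tau=1$ and $c\le\sigma\le1$. It suffices to work along subsequences on which the relevant bounded constants converge; their limits keep the same names. We write $O_*(a_n)$ or $o_*(a_n)$ if every $L^r$ norm, $r<\infty$, is $O(a_n)$ or $o(a_n)$. A variable that is $O_*(1)$ and $o_P(1)$ is $o_*(1)$.

For $W\succeq0$ with $\lambda_{\min}(W)+\mu>0$, put
\[
B=WJ+b(I-J),\qquad K=K(J,W)=JB^{-1}.
\]
If $J$ is invertible, then $K=(W+D)^{-1}$ with $D=b(J^{-1}-I)\succeq\mu I$. Inverses involving $D$ are defined by continuity when $J$ is singular. The matrix $K$ is symmetric, and direct multiplication gives
\begin{equation}
\|K\|\le\frac1{\lambda_{\min}(W)+\mu},\qquad bB^{-1}=I-(W-bI)K,\qquad
K'-K=bB'^{-\top}(J'-J)B^{-1},
\label{eq:K}
\end{equation}
where primes mean that $J$ is replaced by $J'$.

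Now let $X$ have rows $x_i^\top$ and take $W=X^\top X/n$. Standard Wishart tail bounds show that $\|W\|$ and $(\lambda_{\min}(W)+\mu)^{-1}$ are $O_*(1)$, also after deleting one or two rows. Strong convexity of the objective gives
\[
\|\hat h-h_0\|\le\frac{\|X^\top(\epsilon-Xh_0)/n-w_0\|}{\lambda_{\min}(W)+\mu}=O_*(1).
\]
Define
\[
\hat r=\epsilon-X\hat h,\qquad \hat z=\hat h+\frac{X^\top\hat r}{nb},\qquad
\hat q=\frac{\|\hat r\|^2}{nb^2},\qquad T=\sigma^2+\|h\|^2.
\]
The optimality condition is $\hat h=\eta(\hat z)$. A hat on a function of $z$ denotes its value at $\hat z$, so $\hat T=\err_{XY}$. The fit is locally Lipschitz in the data wherever $\lambda_{\min}(W)+\mu>0$, which excludes only a set of codimension greater than one. Lemma~\ref{lem:density} shows that $\hat z$ has a density. We may therefore differentiate the optimality condition almost surely:
\begin{equation}
\hat B\,d\hat z=n^{-1}\big\{(dX)^\top\hat r+X^\top(d\epsilon-dX\,\hat h)\big\},\qquad d\hat h=\hat J\,d\hat z.
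\label{eq:diff}
\end{equation}
Thus $\|\hat z\|^2$, $\hat T$, $\hat h^\top\hat k$ and $\hat q$ have gradients of norm $O_*(n^{-1/2})$. By the $L^r$ Gaussian Poincar\'e inequality, they lie within $O_*(n^{-1/2})$ of their means.

\subsection{The density of the fit}

Let $\varphi_a$ denote the $\mathcal N(0,aI)$ density. For $z\in\R^p$ and $q>0$, put
\[
M=I-hh^\top/T,\qquad A_0=I-J+\frac{J^{1/2}kk^\top J^{1/2}}{bq},\qquad A_1=J^{1/2}MJ^{1/2},
\]
\[
\Delta(z,q)=b\det(A_0+A_1)=\Big(1-\frac{h^\top Jh}T\Big)\Big(b+\frac{k^\top Jk}q\Big)+\frac{(h^\top Jk)^2}{Tq}\ \ge\ \frac{b\sigma^2}T.
\]
Let $\mathcal P$ be the sum of a Poisson$(nb)$ variable and $p$ Bernoulli variables, all independent. The success probabilities are the eigenvalues of $\tilde J=(A_0+A_1)^{-1/2}A_1(A_0+A_1)^{-1/2}$.

\begin{lemma}
\label{lem:density}
With $c_n=(n/2)^{n/2}n!/\{\Gamma(n/2)n^n\}$, the density of $(\hat z,\hat q)$ is
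\[
c_n\varphi_{q/n}(z)\frac{\sqrt T\,\Delta(z,q)}{\sigma q}\Pr(\mathcal P=n-1)
\exp\Big\{\frac n2\Big(\frac Tq-\log\frac Tq\Big)-\frac{n(bq+h^\top k-\sigma^2)^2}{2\sigma^2q}\Big\}.
\]
Given $(\hat z,\hat q)=(z,q)$, the law of $W$ is that of
\begin{equation}
kk^\top/q+n^{-1}\textstyle\sum_{i=1}^{n-1}g_ig_i^\top,\qquad g_i\ \text{independent }\mathcal N(0,M),
\label{eq:W}
\end{equation}
reweighted in proportion to $\det B$.
\end{lemma}

\begin{proof}
For almost every $X$, the map
\[
\Psi(z,r)=\big(r+X\eta(z),\ X^\top r-nb\{z-\eta(z)\}\big)
\]
is a Lipschitz bijection with continuous inverse. Indeed, $\Psi(z,r)=(\epsilon,f)$ is the optimality condition when $f^\top h/n$ is added to the strongly convex objective. The absolute Jacobian determinant is $n^p\det B$.

Let $\Phi(X,z,r)$ be bounded and continuous, and zero unless $(z,r)$ lies in a fixed compact set on which $r\ne0$. Let $m_\delta$ be a compactly supported approximate identity on $\R^p$. The area formula gives
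\[
\E\!\int\!\Phi(X,\Psi^{-1}(\epsilon,f))m_\delta(f)\,df
=\iint\E_X\big[\Phi\,\varphi_{\sigma^2}(r+Xh)\,m_\delta(X^\top r-nbk)\,n^p\det B\big]\,dz\,dr.
\]
The left side tends to $\E\Phi(X,\hat z,\hat r)$ as $\delta\to0$. On the right, rotate $\R^n$ so that the rows of $X$ become $\xi=X^\top r/\|r\|$ and $g_1,\dots,g_{n-1}$. Then
\[
\varphi_{\sigma^2}(r+Xh)=\varphi_{\sigma^2}(\|r\|+\xi^\top h)\textstyle\prod_i\varphi_{\sigma^2}(g_i^\top h).
\]
Each factor in the product has mean $(2\pi T)^{-1/2}$ and reweights $g_i$ to $\mathcal N(0,M)$. By dominated convergence, the limit fixes $\xi=nbk/\|r\|$. Also $\hat r\ne0$ almost surely. This is clear if $p<n$, and if $\mu>0$ then $\hat r=0$ forces $\epsilon=X\argmin g$. We obtain the stated conditional law and the following density for $(\hat z,\hat r)$:
\[
\|r\|^{-p}\varphi_1(\xi)\,\varphi_{\sigma^2}(\|r\|+\xi^\top h)\,(2\pi T)^{-(n-1)/2}\,n^p\,\E\det B,
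\]
where the expectation is under \eqref{eq:W}.

We have $b^{-p}\det B=\det\{A_0+(nb)^{-1}\sum_iJ^{1/2}g_ig_i^\top J^{1/2}\}$. Diagonalize $A_0$ and $A_1$ simultaneously by congruence, and expand in principal minors. An $l\times l$ standard Wishart determinant with $m=n-1$ degrees of freedom has mean $m!/(m-l)!$ for $l\le m$, and vanishes otherwise. Writing $\det(A_0+sA_1)=\sum_la_ls^l$, we get
\[
b^{-p}\,\E\det B=\sum_{l\le m}\frac{a_l\,m!}{(m-l)!\,(nb)^l}
=\frac{n!\,e^{nb}}{(nb)^n}\,\Delta(z,q)\Pr(\mathcal P=m).
\]
Finally, put $\|r\|^2=nb^2q$. Integrating out the direction of $r$ replaces $dr$ by $(\pi nb^2q)^{n/2}dq/\{q\,\Gamma(n/2)\}$, and
\[
\|\xi\|^2+\frac{(\|r\|+\xi^\top h)^2}{\sigma^2}
=\frac nq\Big\{\|z\|^2-T+2bq+\frac{(bq+h^\top k-\sigma^2)^2}{\sigma^2}\Big\}.
\]
Collecting the factors proves the formula.
\end{proof}

\subsection{The variance of the error}

In the sequence model, consider the centered statistics
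\begin{align*}
U_0&=\sqrt n(\|z\|^2-p/n),& U_1&=\sqrt n(z^\top h-n^{-1}\tr J),\\
U_2&=\sqrt n(T-1),& U_3&=\sqrt n(h^\top k-\sigma^2+b).
\end{align*}

\begin{lemma}
\label{lem:seq}
The variables $h^\top Jh$, $h^\top Jk$, $k^\top Jk$, $n^{-1}\tr J$ and $n^{-1}\tr J^2$ differ from their means by $o_P(1)$. The vector $U=(U_0,\dots,U_3)$ converges in law, with all moments, to $\mathcal N(0,\mathcal C)$. Rows $0$ and $1$ of $\mathcal C$ are
\[
\begin{pmatrix}
2\gamma&2(1-b)&2(S+N)&R-S+1-b\\
2(1-b)&1-\sigma^2+j&2S&N-S+1-\sigma^2
\end{pmatrix}.
\]
\end{lemma}

The entry $\mathcal C_{11}$ is the second-order Stein formula of Bellec and Zhang (2021).

\begin{proof}
Let $\zeta=\sqrt nz$. Suppose that a function of $\zeta$ has essential oscillation $o_P(1)$ on each ball of fixed radius around $\zeta$. Then it is within $o_P(1)$ of its median. Indeed, by Gaussian isoperimetry, a large ball meets both the set where the function is at most its median and the set where it is at least its median in positive measure, with probability close to one. Regularity and bounded moments now give the first claim.

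The gradients of $U^\circ=(U_0,U_2,U_3)$ with respect to $\zeta$ are $2z$, $2Jh$ and $Jk+(I-J)h$. They are $O_*(1)$ and have oscillation $o_P(1)$ on such balls. Let $F$ be a linear combination of these three statistics. Let $\zeta_s=s\zeta+\sqrt{1-s^2}\zeta'$, with $\zeta'$ an independent copy of $\zeta$. As in Chatterjee (2009), we use the Gaussian covariance identity
\[
\E[Ff(F)]=\int_0^1\E\big[f'(F)\,\nabla F(\zeta)^\top\nabla F(\zeta_s)\big]\,ds.
\]
For each $s$, the inner product concentrates by the preceding argument applied to $(\zeta,\zeta')$. So $\E[Ff(F)]=\var(F)\,\E f'(F)+o(1)$ whenever $f'$ is bounded, and $U^\circ$ is asymptotically normal.

For fixed $a\in\R$ and large $n$, the map $\zeta\mapsto\zeta+ah$ is a bi-Lipschitz bijection with Jacobian determinant $\det(I+aJ/\sqrt n)$. Changing variables gives, for bounded $f$,
\[
\E f(U^\circ)=\E\Big[f\big(U^\circ(\zeta+ah)\big)
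\exp\Big\{-aU_1-\frac{a^2}2\Big(\|h\|^2+\frac{\tr J^2}n\Big)+O(n^{-1/2})\Big\}\Big].
\]
Take $f=1$ and use Cauchy--Schwarz and $\|h\|\le C+\|z\|$. This shows that every exponential moment of $U_1$ stays bounded. Next, $U^\circ(\zeta+ah)=U^\circ+aw+o_P(1)$, where $w$ is the limiting mean of the derivative of $U^\circ$ in the direction $h$. Hence any limit law satisfies
\[
\E e^{\mathrm i\vartheta^\top U^\circ-aU_1}
=\E e^{\mathrm i\vartheta^\top U^\circ}\,e^{-\mathrm ia\vartheta^\top w+a^2(1-\sigma^2+j)/2}.
\]
This proves joint normality and identifies row $1$. The remaining entries of row $0$ follow from $\cov(U_0,F)=\E z^\top\nabla F$.
\end{proof}

\begin{lemma}
\label{lem:var}
The law of $\hat z$ is contiguous to the law of $z$. Moreover, $\hat T$ and $\hat q$ are $1+O_*(n^{-1/2})$, and $n\var\hat T\to v$.
\end{lemma}

\begin{proof}
Put $t=\sqrt n(q-1)$. Let $\Lambda_n$ be the density of $(\hat z,\hat t)$ with respect to $\varphi_{1/n}(z)\,dz\,dt$, and let $E_L=\{|U_0|,|U_2|,|U_3|,|t|\le L\}$.

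The matrix $\tilde J-J$ has bounded rank and norm. Thus $\mathcal P$ has mean $n+\sqrt n(U_2+U_3-U_1)+O(1)$ and variance $n\omega+O(1)$, where $\omega=b+n^{-1}\tr(J-J^2)\in[b,C]$. Its characteristic function at $\vartheta$ has modulus at most $e^{-nb(1-\cos\vartheta)}$, and the quadratic expansion of its logarithm has error $O(n|\vartheta|^3)$ near zero. Fourier inversion gives, uniformly,
\[
\sqrt{2\pi n}\,\Pr(\mathcal P=n-1)=\omega^{-1/2}e^{-(U_2+U_3-U_1)^2/(2\omega)}+o(1).
\]
Apply Stirling's formula and Taylor expansion in Lemma~\ref{lem:density}. Uniformly on $E_L$,
\[
\Lambda_n=\frac{\Delta(z,q)}{\sigma\sqrt{4\pi\omega}}\,e^{Q}+o(1),
\]
\[
Q=\frac{tU_0}2-\frac{\gamma t^2}4+\frac{(U_2-t)^2}4-\frac{(U_3+bt)^2}{2\sigma^2}-\frac{(U_2+U_3-U_1)^2}{2\omega}.
\]
So $\Lambda_n$ is bounded above on $E_L$, and bounded away from zero on $E_L\cap\{|U_1|\le L\}$. For large $L$, the lower bound shows that $(\hat z,\hat t)\in E_L$ with probability at least $c$. The variables $\hat U_0,\hat U_2,\hat U_3,\hat t$ are within $O_*(1)$ of their means. Their means must therefore be bounded, and all four variables are $O_*(1)$. Together with the upper bound, this proves contiguity. In particular $\hat U_1$ is tight.

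By Lemma~\ref{lem:seq} and tightness, $(\hat U,\hat t)$ converges to a probability law proportional to $e^Q\,\mathcal N(0,\mathcal C)(dU)\,dt$, with $\omega=1-j$. Since $Q$ is a quadratic form, this law is centered Gaussian on $\operatorname{range}(\mathcal C)\times\R$. It remains to compute the variance of $U_2$ under it.

Reweight this law by $e^{U_2}$, and let $(u,t)$ be the new mean. Then $u_2$ is the required variance. The mean is also the mode, so $\partial_tQ=0$ and $u=\mathcal C\alpha$, where $\alpha$ is the gradient of $Q+U_2$ in $U$ at $(u,t)$. The definition of $\alpha$ and the equation $\partial_tQ=0$ say that $\alpha_0=t/2$ and
\begin{align*}
u_2&=t+2(\alpha_1+\alpha_2-1),& u_1&=u_2+u_3-(1-j)\alpha_1,\\
u_3&=-bt-\sigma^2(\alpha_1+\alpha_3),& u_0&=\gamma t+2(\alpha_1+\alpha_2-1)-2b(\alpha_1+\alpha_3).
\end{align*}
In rows $0$ and $1$ of $u=\mathcal C\alpha$, both $t$ and $\alpha_1$ cancel, leaving
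\[
\mathcal C_{02}\alpha_2+\mathcal C_{03}\alpha_3=2(\alpha_2-1)-2b\alpha_3,\qquad
\mathcal C_{12}\alpha_2+\mathcal C_{13}\alpha_3=2(\alpha_2-1)-\sigma^2\alpha_3.
\]
This system has determinant $\pm2\Delta\ne0$ and solution $\alpha_2=1+\ell$, $\alpha_3=\kappa$. Let $\nu$ be the variance of $\alpha_2U_2+\alpha_3U_3$ under $\mathcal N(0,\mathcal C)$. Rows $2$ and $3$ give
\[
(1+\ell)u_2+\kappa u_3=\nu+(\ell-b\kappa)t+(2\ell-\sigma^2\kappa)\alpha_1.
\]
Substituting for $u_3$ and using $t+2\alpha_1=u_2-2\ell$ yields $u_2=\nu+\sigma^2\kappa^2-2\ell^2=v$. The variances converge because $\hat U_2=O_*(1)$.
\end{proof}

\subsection{The response of the fit}

\begin{lemma}
\label{lem:K}
With $\hat K=K(\hat J,W)$, the following limits hold in every $L^r$, $r<\infty$:
\[
\frac{\tr\hat K}n\to\frac1b-1,\qquad \frac{\tr\hat K^2}n\to\frac j{b^2(1-j)},\qquad
\hat h^\top\hat K\hat k\to\frac N\Delta,\qquad b\,\hat h^\top\hat K\hat h\to\frac{b+R}\Delta-1.
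\]
\end{lemma}

\begin{proof}
Convergence in probability suffices. By Lemmas~\ref{lem:seq} and~\ref{lem:var}, we may condition on a deterministic sequence $(z,q)$ along which $\|z\|$ is bounded, $T,q\to1$, and the five variables in the first claim of Lemma~\ref{lem:seq} converge to their limiting means.

We first remove the weight $\det B$ in Lemma~\ref{lem:density}. Let the $g_i^\top$ be the rows of $ZM^{1/2}$, with $Z$ standard Gaussian. Then $b^{-p}\det B=\prod_ls_l^2$, where the $s_l$ are the singular values of $A_0^{1/2}$ stacked on $ZM^{1/2}J^{1/2}/\sqrt{nb}$. For small $c$, all $s_l$ exceed $c$ with probability tending to one. This follows from $I-J\succeq\mu(b+\mu)^{-1}I$ if $\mu>0$, and from $M\succeq(\sigma^2/T)I$ and the lower Wishart bound if $\gamma<1$. The function $\psi=2\sum_l\log\max(s_l,c)$ is $O(1)$-Lipschitz in $Z$. Gaussian concentration gives
\[
\E(b^{-p}\det B)^2\le\E e^{2\psi}\le Ce^{2\E\psi}\le C'(\E\,b^{-p}\det B)^2.
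\]
By Cauchy--Schwarz, it is enough to prove the limits under the unweighted law \eqref{eq:W}.

For fixed $x>0$, set
\[
K_x=(W+D+xI)^{-1},\quad b_x=(1+n^{-1}\E\tr K_x)^{-1},\quad \bar K_x=(D+kk^\top/q+b_xM+xI)^{-1}.
\]
The normalized traces of $K_x$ and $\bar K_x$ differ by $o_P(1)$, and so do their bilinear forms in bounded deterministic vectors. This is the standard deterministic equivalent (Rubio and Mestre, 2011). To verify it, write $K_x-\bar K_x=K_x(b_xM-n^{-1}\sum_ig_ig_i^\top)\bar K_x$ and apply the Sherman--Morrison formula to $K_xg_i$. The denominators are $b_x^{-1}+o_*(1)$, so the expectations cancel up to $o(1)$. The Poincar\'e inequality gives concentration. Since all the resolvents have norm at most $1/x$, the estimate is uniform in $D$.

Dropping terms of bounded rank, we find $F(b_x,x)=1+o(1)$, where
\[
F(a,x)=a+a\,n^{-1}\tr\{D+(a+x)I\}^{-1}.
\]
We have $\partial_aF\ge1$ and $(D+bI)^{-1}=J/b$. At $(b,0)$, therefore, $F\to1$, $\partial_aF\to(1-j)/b$ and $\partial_xF\to-j/b$. The second derivatives are bounded nearby. Hence $b_x=b+xj/(1-j)+O(x^2)+o(1)$.

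Now $K_x=K-xK^2+O(x^2\|K\|^3)$ and $\|K\|=O_P(1)$. Letting $n\to\infty$ and then $x\to0$ gives the first trace limit, and then the second. The bilinear forms have the same limits as those of $(bJ^{-1}+kk^\top-bhh^\top)^{-1}$. By the Woodbury formula, their matrix for the pair $(h,k)$ tends to
\[
\frac1b\begin{pmatrix}S&N\\N&R\end{pmatrix}\begin{pmatrix}1-S&-N\\N/b&1+R/b\end{pmatrix}^{-1}.
\]
Its first row gives the last two claims.
\end{proof}

\begin{lemma}
\label{lem:loo}
Delete row $1$, or rows $1$ and $2$, and let $h^\circ$ be the resulting fit. There is a symmetric matrix $K^\circ=O_*(1)$, depending only on the retained rows, that satisfies the two trace limits of Lemma~\ref{lem:K} and has the following property. For a deleted row $i$, let $e_i^\circ=\epsilon_i-x_i^\top h^\circ$. Restoring this row changes the fit by
\[
\delta_i=b\,e_i^\circ K^\circ x_i/n+o_*(n^{-1/2}),
\]
and its residual in the new fit is $be_i^\circ+o_*(1)$. In particular, $\delta_i^\top h^\circ=o_*(n^{-1/2})$.
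\end{lemma}

\begin{proof}
Let $X^\circ,\epsilon^\circ,W^\circ$ refer to the retained rows. Let $h(f)$ minimize the retained objective minus $f^\top h$. This map is the gradient of a convex conjugate, and it is $O_*(1)$-Lipschitz. Put
\[
z(f)=h(f)+b^{-1}\{f+n^{-1}X^{\circ\top}(\epsilon^\circ-X^\circ h(f))\}.
\]
Then $h(f)=\eta(z(f))$, the map $z(\cdot)$ is bi-Lipschitz with $O_*(1)$ constants, and $\nabla h(f)=K(J(z(f)),W^\circ)$ almost everywhere. Moreover, $\hat z=z(\hat f)$ for $\hat f=n^{-1}\sum_{i\text{ deleted}}\hat r_ix_i$, which is $O_P(n^{-1/2})$ by exchangeability. Regularity holds at $\hat z$ by contiguity, and $W-W^\circ$ has rank at most two. So \eqref{eq:K} gives, for each $L$,
\[
\esssup_{\|f\|\le L/\sqrt n}\|\nabla h(f)-\hat K\|_F=o_P(\sqrt n).
\]
Let $K^\circ$ be the average of $\nabla h$ over the ball $\|f\|\le n^{-1/2}$. The trace limits follow. The remainder
\[
H(f)=\sqrt n\{h(f/\sqrt n)-h^\circ\}-K^\circ f
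\]
depends only on the retained rows. It is an $O_*(1)$-Lipschitz gradient field, say $H=\nabla\psi$. It satisfies $H(0)=0$, and $\|\nabla H\|_F=o_P(\sqrt n)$ essentially uniformly on balls of fixed radius.

Fix $s$, and let $\E_i$ integrate over $x_i$. By the Poincar\'e inequality, $H(sx_i/\sqrt n)$ is within $o_P(1)$ of its $\E_i$-mean. That mean is $\nabla\chi(0)$, where, by the heat equation,
\[
\chi(f):=\E_i\psi(f+sx_i/\sqrt n)-\psi(f)=\frac1{2n}\int_0^{s^2}\E_i\tr\nabla H(f+\sqrt{a/n}\,x_i)\,da.
\]
The right side is $o_P(1)$ uniformly for $\|f\|\le1$. Since $\nabla\chi$ is $O_P(1)$-Lipschitz, Taylor's formula gives $\|\nabla\chi(0)\|\le o_P(1)/a+aO_P(1)$ for every $a\in(0,1)$. Thus $H(sx_i/\sqrt n)=o_P(1)$. By Lipschitz continuity this holds uniformly for bounded $s$.

Now let $s=e_i^\circ-x_i^\top\delta_i$ be the new residual. Optimality gives $\delta_i=h(sx_i/n)-h^\circ$. Monotonicity gives $sx_i^\top\delta_i\ge0$, and hence $|s|\le|e_i^\circ|$. Therefore $\delta_i=sK^\circ x_i/n+o_P(n^{-1/2})$ and $x_i^\top\delta_i=s(b^{-1}-1)+o_P(1)$. It follows that $s=be_i^\circ+o_P(1)$. Since $s$ and $\sqrt n\delta_i$ are $O_*(1)$, the errors are of type $o_*$. The last claim follows from $x_i^\top K^\circ h^\circ=O_*(1)$.
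\end{proof}

\subsection{Completing the proof}

\begin{proof}[Proof of Theorem~\ref{thm:cov}]
Lemma~\ref{lem:var} gives the claims about $\err$ and $\var(\err_{XY})$. Let $\hat h_{(i)}$ be the fit without row $i$, and put
\[
T_i=\sigma^2+\|\hat h_{(i)}\|^2,\qquad d_i=e_i^2-T_i,\qquad \bar d=n^{-1}\textstyle\sum_id_i.
\]
Lemma~\ref{lem:loo} gives $T_i-\hat T=o_*(n^{-1/2})$, so
\begin{equation}
\CV=\hat T+\bar d+o_*(n^{-1/2}),\qquad \E\bar d=0.
\label{eq:cv}
\end{equation}

\paragraph{Covariance of $\bar d$ and $\hat T$.}
The vector $a_i=(x_i,\epsilon_i/\sigma)$ is standard Gaussian and independent of $u_i=(-\hat h_{(i)},\sigma)$. We have $e_i=a_i^\top u_i$ and $T_i=\|u_i\|^2$. Stein's lemma gives $\E[d_i\hat T]=\E[e_iu_i^\top\nabla_{a_i}\hat T]$. By exchangeability, $\E\|\nabla_{a_i}\hat T\|^2=O(n^{-2})$. By Lemma~\ref{lem:loo}, $e_iu_i=\hat r_i\hat u/b+o_*(1)$, where $\hat u=(-\hat h,\sigma)$. Hence
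\[
n\cov(\bar d,\hat T)=b^{-1}\,\E\sum_i\hat r_i\hat u^\top\nabla_{a_i}\hat T+o(1).
\]
The sum is the derivative of $\hat T$ in the direction $dX=-\hat r\hat h^\top$, $d\epsilon=\sigma^2\hat r$. By \eqref{eq:diff} it equals $2b\,\hat h^\top\hat K(\hat T\hat k-b\hat q\hat h)$. Lemma~\ref{lem:K} now gives $n\cov(\bar d,\hat T)\to-2\ell$.

\paragraph{Variance of $\bar d$.}
We have $\E d_1^2=2\E T_1^2\to2$. Delete rows $1$ and $2$, and put $T^\circ=\sigma^2+\|h^\circ\|^2$ and $d_i^\circ=(e_i^\circ)^2-T^\circ$. Both $d_i$ and $d_i^\circ$ have mean zero over row $i$, and $d_i^\circ$ does not involve the other deleted row. So $\E d_1d_2=\E(d_1-d_1^\circ)(d_2-d_2^\circ)$. Since $e_1=e_1^\circ-x_1^\top\delta_2$ and $x_1$ is independent of the other rows, Lemma~\ref{lem:loo} gives
\[
d_1-d_1^\circ=-2b\,e_1^\circ e_2^\circ\,x_1^\top K^\circ x_2/n+o_*(n^{-1/2}).
\]
The same expansion holds for $d_2-d_2^\circ$. Given the retained rows, $(e_i^\circ)^2x_ix_i^\top$ has mean $T^\circ I+2h^\circ h^{\circ\top}$. Thus
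\[
n\E d_1d_2=4b^2n^{-1}\E\big[(T^\circ)^2\tr(K^\circ)^2\big]+o(1)\to4j/(1-j),
\]
and $n\var\bar d\to2(1+j)/(1-j)$. With \eqref{eq:cv}, this proves all the moment formulas.

\paragraph{Derivative in $\lambda$.}
Replace $g$ by $ag$. For $a$ near $1$, the fit moves by at most $|a-1|\,b\|\hat k\|/(\lambda_{\min}(W)+a\mu)$. Differentiating the optimality condition $X^\top(\epsilon-X\eta(z))/n=ab(z-\eta(z))$ at $a=1$ gives $d\hat h/da=-b\hat K\hat k$ almost surely. By dominated convergence and Lemma~\ref{lem:K},
\[
\lambda\,\partial\err/\partial\lambda=-2b\,\E\,\hat h^\top\hat K\hat k=b\kappa+o(1).
\]
Undoing the scaling by $\tau$ completes the proof.
\end{proof}

\section{Proofs for the examples}

\begin{proof}[Proof of Proposition~\ref{prop:reg}]
In case (a), $J=b\{bI+\nabla^2g(h)\}^{-1}$ changes by $o(1)$ in operator norm on the relevant ball, which suffices.

In case (b), put $\Gamma=b\Sigma$, $y=b\Sigma^{1/2}z$ and $\beta=\theta+\Sigma^{-1/2}h$. Let $\pi=(\pi_l)$ be the coordinatewise proximal map of the $\rho_l$. Optimality reads
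\[
\Gamma(\beta-\theta)+(\omega-\beta)=y,\qquad\beta=\pi(\omega).
\]
For diagonal $0\preceq\Pi\preceq I$, let $B_\Pi=\Gamma\Pi+I-\Pi$. Apply \eqref{eq:K} with $(J,W,b,\mu)$ replaced by $(\Pi,\Gamma,1,0)$ to get $\|B_\Pi^{-1}\|\le C$. Increments satisfy $\delta y=B_\Pi\delta\omega$, with $\Pi$ a matrix of difference quotients of $\pi$. So $y\mapsto\omega$ is bi-Lipschitz with bounded constants.

Next we use the Combes--Thomas argument. Conjugating $B_\Pi$ by the diagonal matrix $(e^{a|m-l|})_m$ changes it by $O(a)$ in norm, uniformly in $l$ and $\Pi$. For small fixed $a$, the conjugated inverse is therefore bounded. This gives $|(B_\Pi^{-1})_{ml}|\le Ce^{-a|m-l|}$, so $B_\Pi^{-1}$ is uniformly bounded on $\ell^4$. Since $y=w$ corresponds to $\beta=\theta$, we obtain $\|\beta-\theta\|_4\le C\|y-w\|_4$. Hence $\|\Sigma^{1/2}u\|_4=O_P(n^{-1/4})$ for $u=z$ and $u=h$.

Now let $\Pi=\nabla\pi(\omega)$, and let $\Pi'$ correspond to $z'$. Almost everywhere, $J=b\Sigma^{1/2}\Pi B_\Pi^{-1}\Sigma^{1/2}$. With $m=\sum_l|\Pi'_{ll}-\Pi_{ll}|$, \eqref{eq:K} and H\"older's inequality give
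\[
\|J(z')-J\|_F^2\le Cm,\qquad \|(J(z')-J)u\|\le Cm^{1/4}\|\Sigma^{1/2}u\|_4.
\]
It remains to show that $m=o_P(n)$ uniformly on the ball.

Increase $y_l$ by $s>0$, keeping the other coordinates fixed. In each coordinate, the increments of $\beta$ and $\omega-\beta$ have nonnegative product. Thus $c\|\delta\beta\|^2\le s\,\delta\beta_l$. It follows that $0\le\delta\beta_l\le\delta\omega_l$ and $s\le C\sqrt{s\,\delta\omega_l}+\delta\omega_l$, so $\delta\omega_l\ge cs$. Given the other coordinates, $y_l$ is Gaussian with variance at least $c/n$. Hence $\omega_l$ has a density bounded by $C\sqrt n$.

Fix $a>0$. On the ball, at most $CL^2/a^2$ coordinates of $\omega$ move by more than $a/\sqrt n$. Each other coordinate contributes to $m$ at most the variation of the derivative of $\pi_l$ over $[\omega_l-a/\sqrt n,\ \omega_l+a/\sqrt n]$. This variation has expectation at most $Ca$. Let $n\to\infty$ and then $a\to0$.
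\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) Write vectors as $h=(h_1,h_\perp)$. Choose the acute angle $\phi$ with $\sin^2\phi=1/(2\gamma)$. Let $\mathcal K=\{h:\|h_\perp\|\le h_1\tan\phi\}$ and $h_0=(\sigma/\cos\phi,0)$. Define $g(h)=\mu\|h-h_0\|^2/2$ on $\mathcal K$, and $g=\infty$ elsewhere. Then $\eta(z)$ is the projection of $az+(1-a)h_0$ onto $\mathcal K$, with $a=b/(b+\mu)$.

For $h\in\mathcal K$ we have $z^\top h\le(|z_1|+\|z_\perp\|\sin\phi)\|h\|$. So \eqref{eq:fp} gives $1-b=\tau^{-2}\E z^\top h\le2^{-1/2}+o(1)$, and $a\ge1/(1+4\mu)$ for large $n$. Take $\mu$ small. With probability tending to one exponentially fast, the point being projected is then at distance at least $c$ from both $\mathcal K$ and its polar cone, and
\[
h=\{a\,z^\top e+(1-a)\sigma\}\,e,\qquad e=(\cos\phi,\ \sin\phi\;z_\perp/\|z_\perp\|).
\]
This map has bounded second derivative near a typical $z$, so the penalty is regular. Differentiating $\|h\|^2$ shows that $Jh=ah$.

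The variable $z^\top e=z_1\cos\phi+\|z_\perp\|\sin\phi$ equals $\tau/\sqrt2+o_P(1)$, and $n\tau^{-2}\var(z^\top e)\to1-1/(4\gamma)$. In the limit, \eqref{eq:fp} gives $\tau^2=\sigma^2+\{a\tau/\sqrt2+(1-a)\sigma\}^2$, whose only positive root is $\tau=\sqrt2\sigma$. Hence $h^\top k\to0$ and $N\to0$, so the penalty is tuned. Up to $o(1)$, we have $S=a/2$ and $\var F=a^2\{2-1/(2\gamma)\}$. By \eqref{eq:tuned},
\[
(1-S)^2\G=2a(1-a)-\frac{a^2}2\Big(1-\frac1\gamma\Big)+o(1).
\]
For $\gamma>1$ and small fixed $\mu$, this has a negative limit superior.

(b) Here $h=az$ with $a=b/(b+\lambda)\in[c,1/2]$. We have $j=a^2p/n$, $S=aj$, $N=(1-a)j$ and $b+R=1-2j+aj$. Therefore
\[
\Delta=(1-j)^2,\qquad \ell=\frac{j(2a-1-j)}{(1-j)^2}\le-c.
\]
The claim follows from $\G=4\ell-\V+o(1)$.
\end{proof}

The formulas in (b) hold for every fixed $\lambda>0$. For the third row of the table in Section~\ref{sec:example}, they give $a=1/2$, $j=1/8$ and $(\ell,\kappa,v)=(-1/49,-8/49,22/343)$ in the limit. The second row is Corollary~\ref{cor:sign}(a) with $a=1/2$.

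\begin{proof}[Proof of Corollary~\ref{cor:sign}]
Both penalties are regular by Proposition~\ref{prop:reg}. By Theorem~\ref{thm:cov} and \eqref{eq:tuned}, it suffices to show that $N\to0$, that $S$ and $j$ tend to $S_*$, and that $\var F-2S\to x_*$. All identities below refer to limits.

(a) We have $h=az-(1-a)\theta$ and $k=(1-a)(z+\theta)$, where $a=b/(b+\lambda)$ and $b=1-a\gamma$. Solving \eqref{eq:fp} gives $\tau^2=\sigma^2/b$ and $(1-a)\|\theta\|^2=a\gamma\tau^2$. Thus $N=0$, $S=j=a^2\gamma$, and
\[
\var F=2a^4\gamma+4a^3(1-a)\gamma=2S-2S(1-a)^2.
\]

(b) Let $t'=\sqrt n\lambda/(b\tau)$, and for now evaluate the $m_r$ at $t'$. The coordinate $\sqrt nh_l/\tau$ is a standard normal variable $Z$ soft-thresholded at $t'$ if $\theta_l=0$, and is asymptotically $Z\mp t'$ otherwise. Hence \eqref{eq:fp} becomes
\[
b=1-\gamma\{s+(1-s)m_0\},\qquad \sigma^2/\tau^2=1-\gamma\{s(1+t'^2)+(1-s)m_2\}.
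\]
Integration by parts gives $m_{r+1}+t'm_r=rm_{r-1}$ for $r\ge1$. As functions of $t'$, $b$ is increasing and $\sigma^2/(\tau t')^2$ has derivative $-2b/t'^3$. So $b\tau t'$ is strictly increasing. At $t'=t$ we have $\sigma^2/\tau^2=b=1-S_*$, and therefore the stated $\lambda$ forces $t'=t$. Then $N=\gamma t\{(1-s)m_1-st\}=0$ and $S=j=S_*$. Finally,
\[
\var F-2S=\gamma\big\{2st^2+(1-s)(m_4-m_2^2-2m_2)\big\}.
\]
Substituting $st=(1-s)m_1$ and $m_4=(3+t^2)m_2-2tm_1$ gives $x_*$, which is positive because $0<m_2<1$.
\end{proof}

\end{document}
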